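# Token-Level Attribution of Multi-Mode LLM Watermarks With Unknown Priors and Densities: Quadratic Stability and Minimax Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—For the Gumbel-max watermark with $K$ candidate keys, or modes, Zhou, Zhao, Shen and Pu found the most powerful token-level attribution rule at Type I error $\alpha$. Their rule needs the mode prior and all $K$ alternative densities. We determine how much power is lost when these are unknown. We first strengthen their theorem to a quadratic stability inequality. We then consider independent positions that form unknown spans of mean length $L$, each with at most $k$ active modes, where $2\le k\le K$. The verifier knows one moment of the alternative densities up to an error $\eta$. The minimax loss relative to the fully informed rule has order
$$\min\Bigl\{1,\ \alpha\eta+\sqrt{\alpha k\log(eK/k)/L}+(k/L)^{2/3}\Bigr\}$$
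whenever $\log(K/k)\le(L/k)^{1/9}$, uniformly in $\alpha\le1/2$ and with no restriction on the vocabulary size. An explicit detector with exact Type I error attains this order. A second detector needs no moment information and allows dependent tokens.

**Index Terms**—Large language models, watermarking, multi-mode attribution, minimax rate, Grenander estimator.

## I. Introduction

The Gumbel-max watermark [1], [2] couples each token of a large language model (LLM) with keyed pseudorandom values. A verifier computes from the key a pivotal statistic (pivot), which is uniform for unwatermarked tokens and stochastically larger for watermarked ones. With $K$ keys, or modes, the verifier must also decide which mode produced each token, and all candidates share one Type I error budget.

Zhou, Zhao, Shen and Pu [3, Thm. 1] solved this problem for a known mode prior $\mathbf q$ and known alternative densities $f_j$. Their rule thresholds $\max_jq_jf_j(r_j)$, in line with classical results on error allocation [4] and on joint detection and estimation [5]. Their practical detector, BLADE, substitutes estimates of these inputs and loses at most
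$$\|\mathbf q-\widehat{\mathbf q}\|_1+\tfrac12\textstyle\sum_jq_j\|f_j-\widehat f\|_{L^1}$$
[3, Prop. 1]. The prior estimate has no accuracy guarantee, and the density estimate needs reference data that match the document. These results therefore leave open how close a verifier can actually come to the optimum.

Other recent limits concern different tasks: localization under one key [6], attribution of a whole text by a decoder that knows the LLM [7], and recovery of multi-bit messages from mixed text [8]. In multiple testing, hypothesis weights have been learned with the Grenander estimator [9], and asymptotically optimal weights are known for grouped hypotheses [10]. To our knowledge, no minimax rate was available for token-level attribution.

We make three contributions.

- We strengthen [3, Thm. 1] to a stability inequality. Every rule falls short of the optimum by at least a weighted squared distance from the optimal rule (Theorem 1). This also sharpens [3, Prop. 1].
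- Our main result removes the need to know the prior and the densities. A detector that learns both from the document approaches the optimum at an explicit rate, and a matching lower bound holds for all pivot-based detectors (Theorem 2).
- For dependent tokens, we compete with all piecewise constant rules without any reference data (Proposition 1).

Sections II and III give the model and the problem. Section IV treats stability, Section V treats unknown inputs, and Section VI concludes. The appendices contain the proofs.

*Notation:* $\mathbb I$ is the indicator function, $x_+=\max\{x,0\}$, and $\|X\|_8=(\mathbb E|X|^8)^{1/8}$. Integrals in $\mathbf r$ are over $[0,1]^K$, and $\Pr_0$ is the uniform law on this cube. The constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the number $\gamma_0$ of Assumption 1.

## II. Preliminaries: Multi-Mode Gumbel-Max Pivots

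We use the single-token model of [3], in which positions with repeated contexts are discarded. A position has a state $Z\in\{0,\dots,K\}$ and pivots $\mathbf r=(r_1,\dots,r_K)$, which are independent given $Z$. The state $0$ means that no watermark is retained. The pivot $r_j$ is uniform unless $Z=j$, in which case its density is [2], [3]
$$f_j(x)=\mathbb E_j[\phi_d(x)],\qquad \phi_d(x)=dx^{d-1}.\tag{1}$$
Here $d\ge1$ is the reciprocal probability of the selected token, and $\mathbb E_j$ averages over its law under mode $j$. Each $f_j$ is continuous, nondecreasing and bounded by the vocabulary size $|\mathcal V|\ge2$. A uniform next-token distribution on $d$ tokens gives $\phi_d$, so every finite mixture over integers $d$ can occur.

Put $\pi_j=\Pr(Z=j)$ and $g_j=\pi_jf_j$. Mode $j$ is *active* if $\pi_j>0$. The pivot vector has density
$$1+\sum_{j=1}^K\bigl(g_j(r_j)-\pi_j\bigr).\tag{2}$$

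## III. Problem Formulation

### A. Attribution With Known Inputs

A rule is a measurable map $\delta:[0,1]^K\to\{0,\dots,K\}$. Its value and Type I error are
$$V(\delta)=\sum_{j=1}^K\int\mathbb I\{\delta=j\}\,g_j(r_j)\,d\mathbf r,\qquad P_{\rm I}(\delta)=\Pr\nolimits_0(\delta\ne0).\tag{3}$$
Let $\mathrm{OPT}$ be the largest value subject to $P_{\rm I}\le\alpha$. The value equals $\Pr(\delta=Z\ne0)$. It is the objective of [3] multiplied by $\Pr(Z\ne0)$, so the optimal rules coincide. This scaling counts correct labels per document token and remains meaningful in unwatermarked spans. We assume $0<\alpha\le1/2$ unless stated otherwise.

### B. Attribution With Unknown Inputs

Adding a constant to $g_j$ does not change (2), but it can change the optimal rule. Some outside information is therefore needed. We use the single moment
$$\gamma(f_j)=\int_0^1(2x-1)f_j(x)\,dx=\mathbb E_j\Bigl[\frac{d-1}{d+1}\Bigr].$$
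Fix integers $1\le S\le n$ and $2\le k\le K$, and numbers $\gamma_0\in(0,1)$ and $\eta\in[0,1]$. Put $L=n/S$.

**Assumption 1.** The pairs $(Z_t,\mathbf r_t)$, $t=1,\dots,n$, are independent and follow Section II. The positions split into at most $S$ intervals, called spans. On each span, the parameters $(\pi_j,f_j)_{j\le K}$ are constant, at most $k$ modes are active, and every active mode has $|\gamma(f_j)-\gamma_0|\le\eta$.

The verifier knows $S$, $k$, $\gamma_0$ and $\eta$. The span boundaries, active modes, priors and densities are unknown, and the vocabulary may have any finite size. Taking $k=K$ leaves the priors unrestricted, and taking $\eta=1$ leaves the densities in (1) unrestricted.

As in [3], a *detector* uses the pivots at the other positions to choose, for each $t$, a rule $\delta_t$ with $P_{\rm I}(\delta_t)\le\alpha$. It then applies this rule to $\mathbf r_t$. Its loss is
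$$\frac1n\sum_{t=1}^n\mathbb E\bigl[\mathrm{OPT}_t-V_t(\delta_t)\bigr],\tag{4}$$
where the subscript $t$ refers to the true parameters at position $t$. The minimax loss $R^\star$ is the infimum over detectors of the supremum of (4) under Assumption 1.

## IV. Stability of the Optimal Rule

### A. Score Rules

Let $h_1,\dots,h_K$ be bounded nondecreasing real functions on $[0,1]$. Their *score rule* finds the lexicographically largest pair $(h_j(r_j),r_j)$. It reports $j$ if this pair exceeds a threshold $(c,x)$, and reports $0$ otherwise.

Here $c$ is the smallest $(1-\alpha)$-quantile of $\max_jh_j(r_j)$ under $\Pr_0$. As $x$ runs over $[0,1]$, the Type I error moves continuously from $\Pr_0(\max_jh_j\ge c)$ to $\Pr_0(\max_jh_j>c)$. We take the smallest $x$ for which it equals $\alpha$.

A score rule rejects on a union of tails $\{r_j>1-s_j\}$, up to a null set. Hence
$$\prod_j(1-s_j)=1-\alpha,\qquad\sum_js_j\le-\log(1-\alpha)\le2\alpha.\tag{5}$$
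Denote the score rule by $\delta_h$, let $V_h$ be the value (3) with $h_j$ in place of $g_j$, and put $h_0\equiv c$. Since $\delta_h$ selects a largest score among $h_0,\dots,h_K$, every rule $\delta$ satisfies
$$V_h(\delta_h)-V_h(\delta)-c\bigl(\alpha-P_{\rm I}(\delta)\bigr)=\int\Bigl(\max_{0\le j\le K}h_j-h_\delta\Bigr)d\mathbf r\ge0,\tag{6}$$
where $h_j$ is evaluated at $r_j$.

### B. Quadratic Stability

Let $\delta^\star$ be the score rule of $g_1,\dots,g_K$, with threshold $c\ge0$ and tails $s_j^\star$. Let $\Gamma(\delta)$ denote (6) for these scores. The power of a rule on mode-$j$ tokens of probability $1/d$ is
$$P_j^d(\delta)=\int\mathbb I\{\delta=j\}\,\phi_d(r_j)\,d\mathbf r.$$

**Theorem 1.** For $0<\alpha<1$, any densities (1), and any rule with $P_{\rm I}(\delta)\le\alpha$,
$$V(\delta^\star)-V(\delta)\ \ge\ \Gamma(\delta)\ \ge\ \frac14\sum_{j=1}^K\pi_j\,\mathbb E_j\Bigl[\Bigl(1-\frac1d\Bigr)\bigl(P_j^d(\delta)-P_j^d(\delta^\star)\bigr)^2\Bigr].\tag{7}$$

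*Proof:* Given in Appendix A. ∎

Replacing the right side by zero recovers [3, Thm. 1], without its strict monotonicity condition. In particular, $\Gamma=\mathrm{OPT}-V$ on score rules. Inequality (7) plays the role of a margin condition in classification [11]. Here it is a consequence of (1), with a constant free of $K$, $\alpha$ and $|\mathcal V|$.

### C. Effect on the BLADE Bound

**Corollary 1.** Let $\pi_j=q_j$ for a probability vector $\mathbf q$. Let $\widehat\delta$ be the score rule of $\widehat q_j\widehat f$, where $\widehat{\mathbf q}$ is a positive probability vector and $\widehat f$ is a finite mixture of the $\phi_d$. With $\mathbf z=\mathbf q-\widehat{\mathbf q}$,
$$\mathrm{OPT}-V(\widehat\delta)\le\max\Bigl\{\sum_j\min\Bigl(|z_j|,\frac{2z_j^2}{\widehat q_j}\Bigr),\ 2\alpha\max_{i,j}(z_i-z_j)\Bigr\}+\frac12\sum_jq_j\|f_j-\widehat f\|_{L^1}.$$

*Proof:* Given in Appendix A. ∎

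The maximum never exceeds the term $\|\mathbf z\|_1$ of [3, Prop. 1]. The prior error is now of second order, apart from a term carrying the factor $\alpha$.

## V. From Stability to a Minimax Detector

Define
$$\varepsilon=\frac{k\log(eK/k)}{L},\qquad\Psi=\alpha\eta+\sqrt{\alpha\varepsilon}+\Bigl(\frac kL\Bigr)^{2/3},\qquad\bar\Psi=\Psi+\varepsilon^{3/4}.$$

### A. Score Estimates

For $s\in[0,1]$, put
$$G_j(s)=\int_{1-s}^1g_j(x)\,dx,\qquad H_j(s)=\Pr(r_j\ge1-s)=(1-\pi_j)s+G_j(s).$$
The function $G_j$ is concave. From the window of the $\ell$ positions $u$ preceding $t$, compute
$$\widehat H_j(s)=\frac1\ell\sum_u\mathbb I\{r_{u,j}\ge1-s\},\quad\widehat\pi_j=\frac1{\gamma_0\ell}\sum_u(2r_{u,j}-1),\quad\widehat G_j(s)=\widehat H_j(s)-(1-\widehat\pi_j)s.$$
Set $\varepsilon_\ell=\varepsilon L/\ell$ and $\tau=8(\varepsilon_\ell+\sqrt{\alpha\varepsilon_\ell})/k$. Let $\widetilde G_j$ be the least concave function on $[0,1]$ with
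$$\widetilde G_j(0)\ge0,\qquad\widetilde G_j\ge\widehat G_j-\tau.\tag{8}$$
Almost surely, it is the piecewise linear upper hull of at most $\ell+2$ points, and $\widetilde G_j(0)=0$. This is Grenander's construction [12], with a shift that suppresses inactive modes in the manner of soft thresholding [13].

Let $\widehat\delta_\ell$ be the score rule of $h_j(x)=\widetilde G_j'(1-x)$, using one-sided derivatives at the knots. Write $\widehat V_\ell=V_h$ and $\widehat\Gamma_\ell(\delta)=\widehat V_\ell(\widehat\delta_\ell)-\widehat V_\ell(\delta)$. By (6), $\widehat\Gamma_\ell\ge0$ on score rules.

### B. Window Selection

We choose the window by Lepski's method [14], comparing empirical excess risks as Huang and Wang do [15]. The candidate lengths are those among $\ell_0,2\ell_0,4\ell_0,\dots$ that are at most $L$, where $\ell_0=\lceil\varepsilon L\rceil$. The tolerances are $\lambda_\ell=\bar\Psi(L/\ell)^{7/8}$.

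**Algorithm 1** (decision at position $t$).

1. Compute $\widehat\delta_\ell$ for every candidate $\ell<t$.
2. Call $\ell$ *admissible* if $\widehat\Gamma_m(\widehat\delta_\ell)\le\lambda_m$ for all candidates $m\le\ell$.
3. Apply the rule of the largest admissible length to $\mathbf r_t$. If there is no candidate, use the score rule of the zero scores.

The length $\ell_0$ is admissible whenever it is available. The selected rule is a score rule built from earlier pivots. Its conditional Type I error is thus exactly $\alpha$ whenever the null pivots at $t$ are independent of the earlier ones, even if Assumption 1 fails.

### C. Minimax Loss

**Theorem 2.** For all $n,S,k,K,\alpha,\eta$ as in Section III,
$$\min\{1,\Psi\}\ \lesssim\ R^\star\ \lesssim\ \min\{1,\Psi+\varepsilon^{3/4}\},$$
and Algorithm 1 attains the upper bound. In particular, if $\log(K/k)\le(L/k)^{1/9}$ or $\varepsilon\le\alpha^2$, then
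$$R^\star\asymp\min\Bigl\{1,\ \alpha\eta+\sqrt{\frac{\alpha k\log(eK/k)}{L}}+\Bigl(\frac kL\Bigr)^{2/3}\Bigr\}.\tag{9}$$

*Proof:* Appendices B and C prove the two bounds. If $L<k$, then $\Psi\ge1$. Otherwise the first condition gives $\varepsilon^{3/4}\le2(k/L)^{2/3}$, and the second gives $\varepsilon^{3/4}\le\sqrt{\alpha\varepsilon}$. ∎

For unrestricted priors, $k=K$, the first condition always holds. The three terms in (9) are the costs of the unobservable constants in $g_j$, of finding the modes that deserve budget, and of placing their thresholds. We note three consequences.

*One moment replaces the reference densities.* The optimum of [3] is approached even if the densities vary across modes and spans, provided that their moments are close to $\gamma_0$. Without this information, a loss of order $\alpha$ remains at every document length.

*The prior need not be estimable.* For $S=1$, $k=K$ and $\eta=0$, the loss vanishes as soon as $n/K\to\infty$. The bound of [3, Prop. 1] can vanish uniformly only if $n/K^2\to\infty$. Indeed, take $f_j(x)=2x$ and $\sum_j\pi_j=1/2$. Moving prior mass of order $1/K$ within a pair of modes changes (2) by $O(K^{-2})$ in $\chi^2$-divergence, so Assouad's lemma [16] keeps the worst-case $\ell_1$ error away from zero when $n=O(K^2)$.

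*The benchmark includes neighboring evidence.* Suppose the spans are random and Assumption 1 holds given the spans. The neighbor-conditioned optimal rule of [3] is then a detector, so its value is at most $\mathrm{OPT}_t$. The upper bound therefore also holds against that rule. With one mode per span, $\mathrm{OPT}_t$ is the value of the Oracle of [3], which is told the mode.

### D. Dependent Tokens

Autoregressive text need not satisfy Assumption 1. Against piecewise constant rules, the rate for $\eta=1$ survives up to a logarithmic factor.

**Proposition 1.** Let the pivots be adapted to a filtration $(\mathcal F_t)$. Suppose that, given $\mathcal F_{t-1}$, position $t$ follows Section II with arbitrary $\mathcal F_{t-1}$-measurable parameters. There is a detector using only earlier pivots and $(n,S,k,K,\alpha,|\mathcal V|)$ such that
$$\frac1n\sum_t\mathbb E\bigl[V_t(\delta'_t)-V_t(\delta_t)\bigr]\le6\alpha+\frac1n+2\Bigl(\frac{2k\log(nK|\mathcal V|)}{L}\Bigr)^{2/3}$$
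for every fixed sequence of rules with $P_{\rm I}(\delta'_t)\le\alpha$ that is constant on each of at most $S$ intervals and uses at most $k$ mode labels on each.

*Proof:* Given in Appendix D. ∎

## VI. Conclusion

The optimal attribution rule for the Gumbel-max watermark is quadratically stable. As a result, its power can be approached from the document and one moment, with exact Type I error and at the minimax rate (9). The bounds of Theorem 2 may differ when both conditions for (9) fail. The sharp rate also relies on independence, and we have not optimized the constants or evaluated the detectors on LLM text.

## Appendix A: Proofs of Theorem 1 and Corollary 1

**Lemma 1.** If a measurable set $E\subseteq[0,1]$ lies on one side of $x_0\in[0,1]$, then
$$\int_E|\phi_d(x)-\phi_d(x_0)|\,dx\ge\frac12\Bigl(1-\frac1d\Bigr)\Bigl(\int_E\phi_d\Bigr)^2.$$

*Proof:* Assume $d>1$, and put $a=1-1/d$, $v=x^d$ and $v_0=x_0^d$. The left side is the integral of $|1-(v_0/v)^a|$ over a set of measure $m=\int_E\phi_d$ on one side of $v_0$.

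For $v>v_0$, concavity gives $1-(v_0/v)^a\ge a(1-v_0/v)$. For $v<v_0$, we have $(v_0/v)^a-1\ge a\log(v_0/v)\ge a(1-v/v_0)$. In both cases the integrand is at least $a|v-v_0|$, whose integral is at least $am^2/2$. ∎

*Proof of Theorem 1:* The first inequality holds because $c\ge0$. For the second, define
$$E_j^+=\{\delta^\star=j,\ \delta\ne j\},\qquad E_j^-=\{\delta=j,\ \delta^\star\ne j\},\qquad m_j^\pm(d)=\int_{E_j^\pm}\phi_d(r_j)\,d\mathbf r.$$
Fix all coordinates except $x=r_j$, and let $M$ be the largest of $c$ and the other scores. The set of $x$ on which $\delta^\star=j$ is an upper interval. Call its left endpoint $x_0$, with $x_0=1$ if the set is empty.

We have $g_j\ge M$ to the right of $x_0$ and $g_j\le M$ to its left. By continuity and monotonicity, for $x\neq x_0$,
$$|g_j(x)-M|\ge|g_j(x)-g_j(x_0)|=\pi_j\mathbb E_j|\phi_d(x)-\phi_d(x_0)|.\tag{10}$$
On $E_j^\pm$, the integrand in (6) is at least $|g_j(x)-M|$. Each section of $E_j^+$ or $E_j^-$ lies on one side of $x_0$. For either sign, the sets $E_j^\pm$ are disjoint in $j$. Lemma 1 and Jensen's inequality in the other coordinates thus give
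$$\Gamma(\delta)\ge\frac12\sum_j\pi_j\mathbb E_j\bigl[(1-1/d)\,m_j^\pm(d)^2\bigr].$$
Average over the two signs. Then (7) follows from $P_j^d(\delta^\star)-P_j^d(\delta)=m_j^+-m_j^-$ and $(m_j^+-m_j^-)^2\le(m_j^+)^2+(m_j^-)^2$. ∎

*Proof of Corollary 1:* For a score rule, $\nu_j(x)=\Pr_0(\delta=j\mid r_j=x)$ is nondecreasing with values in $[0,1]$. The difference of two such functions has oscillation at most one. As in [3], replacing each $f_j$ by $\widehat f$ therefore changes $V(\delta^\star)-V(\widehat\delta)$ by at most $\frac12\sum_jq_j\|f_j-\widehat f\|_{L^1}$.

After this replacement, the difference is $\widehat{\mathbb E}\sum_j(z_j+\widehat q_j)\Delta_j$. Here $\Delta_j=P_j^d(\delta^\star)-P_j^d(\widehat\delta)$, and $\widehat{\mathbb E}$ averages over the mixing law of $\widehat f$. Theorem 1 for the estimated model bounds this quantity by
$$\widehat{\mathbb E}\sum_j\Bigl[z_j\Delta_j-\frac14\Bigl(1-\frac1d\Bigr)\widehat q_j\Delta_j^2\Bigr].$$
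For $d\ge2$, the $j$th term is at most $\min(|z_j|,2z_j^2/\widehat q_j)$. For $d<2$, both rules have $\sum_jP_j^d\le2\alpha$, so $\sum_jz_j\Delta_j\le2\alpha(\max_jz_j-\min_jz_j)$. ∎

## Appendix B: Proof of the Upper Bound in Theorem 2

Fix $t$ and the parameters of its span. Define
$$B_j(s,s')=G_j(s')+G_j'(s')(s-s')-G_j(s)=\int_E|g_j(x)-g_j(1-s')|\,dx,$$
where $E$ is the interval between $1-s$ and $1-s'$.

**Lemma 2.** For all $s,s'\in[0,1]$, and for every score rule $\delta$ with tails $s_j$,
$$|H_j(s)-H_j(s')|\le2|s-s'|+2\sqrt{\pi_jB_j(s,s')},\tag{11}$$
$$\sum_jB_j(s_j,s_j^\star)\le4\Gamma(\delta).\tag{12}$$

*Proof:* With $m_d=\int_E\phi_d$, the left side of (11) is $(1-\pi_j)|s-s'|+\pi_j\mathbb E_jm_d$. For $d<2$, we have $m_d\le2|s-s'|$. Lemma 1 gives $\pi_j\mathbb E_j[m_d^2\,\mathbb I\{d\ge2\}]\le4B_j(s,s')$. The Cauchy–Schwarz inequality now yields (11).

For (12), consider the event that $r_j$ lies between $1-s_j$ and $1-s_j^\star$, while $r_i<1-\max(s_i,s_i^\star)$ for all $i\ne j$. These events are disjoint in $j$. By (5), the condition on the other coordinates has null probability at least $(1-\alpha)^2\ge1/4$.

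On this event, one rule reports $j$ and the other reports $0$. The integrand in (6) is then $|g_j(r_j)-c|$, which is at least $|g_j(r_j)-g_j(1-s_j^\star)|$ as in (10). Integration proves (12). ∎

In the next two lemmas, the window of length $\ell$ lies in the span of $t$. Put $W_j=\widehat H_j-H_j$.

**Lemma 3.** For fixed $s'\in[0,1]$ and $0<\rho\le1$, the variable
$$\xi_j(s',\rho)=\sup_s\bigl\{|W_j(s)-W_j(s')|-\rho|H_j(s)-H_j(s')|\bigr\}$$
satisfies $\Pr(\xi_j(s',\rho)>x)\le8e^{-\rho\ell x}$ for $x\ge0$.

*Proof:* Split the event into four, according to the signs of $s-s'$ and of the deviation. Each part is monotone under adding sample points when the centering is held fixed. Replace the number of points by an independent Poisson variable of mean $\ell$. Since $\ell$ is a median of this variable, each probability falls by at most a factor two.

The counts now form a unit-rate Poisson process $\Pi(v)$ in the time $v=\ell|H_j(s)-H_j(s')|$. Because $e^{\pm\rho}-1\mp\rho\le\rho^2$, the processes $\exp\{\pm\rho(\Pi(v)-v)-\rho^2v\}$ are supermartingales. The maximal inequality for nonnegative supermartingales bounds each of the four Poisson probabilities by $e^{-\rho\ell x}$. ∎

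**Lemma 4.** For a candidate length $\ell$, there are random variables $Y_\ell$ and $\Xi_\ell\ge0$ such that, simultaneously for all score rules $\delta$,
$$|\widehat V_\ell(\delta)-V(\delta)-Y_\ell|\le\tfrac12\Gamma(\delta)+\Xi_\ell,\qquad\|\Xi_\ell\|_8\lesssim\bar\Psi(L/\ell)^{3/4}.$$

*Proof:* *Representation.* The function $\nu_j(x)=\Pr_0(\delta=j\mid r_j=x)$ is nondecreasing. It vanishes below $1-s_j$, and by (5) it is at least $1-\alpha$ above that point. Hence there is a measure $\omega_j$ on $[0,s_j]$, of mass at most $\alpha$, such that almost everywhere
$$\nu_j(x)=(1-\alpha)\mathbb I\{x>1-s_j\}+\int\mathbb I\{x>1-s\}\,\omega_j(ds).$$
With $A_j=\widetilde G_j-G_j$, it follows that
$$\widehat V_\ell(\delta)-V(\delta)=\sum_j\Bigl[(1-\alpha)A_j(s_j)+\int A_j\,d\omega_j\Bigr].\tag{13}$$
Put
$$\rho=\min\{1,\sqrt{\varepsilon_\ell/\alpha}\},\qquad\rho'=\min\{\rho,(k/\ell)^{1/3}\},\qquad\zeta=\max_j|\widehat\pi_j-\pi_j|,$$
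and write $\xi_j=\xi_j(0,\rho)$ and $\xi_j'=\xi_j(s_j^\star,\rho')$. We use $\widehat G_j(s)-G_j(s)=W_j(s)+s(\widehat\pi_j-\pi_j)$ throughout.

*Inactive modes.* Here $G_j=0$ and $\widehat G_j(s)\le(\rho+\zeta)s+\xi_j$. By (8), $\widetilde G_j(s)\le(\rho+\zeta)s+(\xi_j-\tau)_+$. Concavity gives $\widetilde G_j(s)\ge s\widetilde G_j(1)\ge-(\zeta+\tau)s$. By (5), these modes contribute to (13), in absolute value, at most
$$2\alpha(\rho+\zeta+\tau)+\sum_{j\text{ inactive}}(\xi_j-\tau)_+.\tag{14}$$

*Active modes.* We use a version of Marshall's argument [17]. Suppose that $|\widehat G_j-G_j-y|\le\psi$ for a constant $y$, and that $G_j+\psi$ is concave. Then $G_j+y+\psi$ satisfies (8), and so $|A_j-y|\le\psi+\tau$.

Since $H_j(s)\le s+\pi_j$, a first application with $y=0$ gives
$$|A_j(s)|\le(\rho+\zeta)s+\rho\pi_j+\xi_j+\tau.\tag{15}$$
For a second application, take $y=W_j(s_j^\star)$. Use (11) and $2\rho'\sqrt{\pi_jB_j}\le B_j/8+8\rho'^2\pi_j$. The function $G_j+B_j(\cdot,s_j^\star)/8$ is concave, because it equals $\frac78G_j$ plus an affine function. Therefore
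$$|A_j(s)-W_j(s_j^\star)|\le\tfrac18B_j(s,s_j^\star)+\zeta s+2\rho'(s+s_j^\star)+8\rho'^2\pi_j+\xi_j'+\tau.\tag{16}$$

In (13), apply (15) to the integrals and (16) to the point evaluations. Set $Y_\ell=(1-\alpha)\sum_{j\text{ active}}W_j(s_j^\star)$. Then (5), (12) and (14) give the first claim with
$$\Xi_\ell=C\Bigl[\alpha(\rho+\zeta)+\rho'^2+k\tau+\sum_{j\text{ active}}(\xi_j+\xi_j')+\sum_{j\text{ inactive}}(\xi_j-\tau)_+\Bigr].$$

*Moments.* The bias of $\widehat\pi_j$ is at most $\eta/\gamma_0$. Hoeffding's inequality and a union bound give
$$\|\zeta\|_8\lesssim\eta+\sqrt{\log(eK)/\ell}\le\eta+\sqrt{\varepsilon_\ell}.$$
Lemma 3 gives $\|\xi_j\|_8\lesssim1/(\rho\ell)$ and $\|\xi_j'\|_8\lesssim1/(\rho'\ell)$. Since $\rho\ell\tau\ge8\log(eK/k)$, it also gives $\|(\xi_j-\tau)_+\|_8\lesssim k/(K\rho\ell)$. Moreover,
$$\frac k{\rho\ell}\le\varepsilon_\ell+\sqrt{\alpha\varepsilon_\ell},\qquad\frac k{\rho'\ell}\le\frac k{\rho\ell}+\Bigl(\frac k\ell\Bigr)^{2/3}.$$
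Minkowski's inequality now yields
$$\|\Xi_\ell\|_8\lesssim\alpha\eta+\sqrt{\alpha\varepsilon_\ell}+(k/\ell)^{2/3}+\varepsilon_\ell.$$
Candidate lengths satisfy $\ell\le L$ and $\varepsilon_\ell\le1$. Thus $\varepsilon_\ell\le\varepsilon_\ell^{3/4}$, and the second claim follows. ∎

*Proof of the upper bound:* The loss is at most one, so assume $\varepsilon\le1/2$. Then $\ell_0\le2\varepsilon L\le L$.

For a candidate window inside the span, Lemma 4 shows that the maximum of $\widehat V_\ell$ over score rules is within $\Xi_\ell$ of $\mathrm{OPT}+Y_\ell$. Consequently, every score rule satisfies
$$\tfrac12\Gamma(\delta)-2\Xi_\ell\le\widehat\Gamma_\ell(\delta)\le\tfrac32\Gamma(\delta)+2\Xi_\ell.\tag{17}$$
In particular, $\Gamma(\widehat\delta_\ell)\le4\Xi_\ell$. Call $\ell$ *good* if $\Xi_\ell\le\lambda_\ell/8$. By Markov's inequality for the eighth moment, $\ell$ fails to be good with probability at most $C\ell/L$.

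Suppose all candidates up to $\ell$ are good. For $m\le\ell$, (17) gives $\widehat\Gamma_m(\widehat\delta_\ell)\le6\Xi_\ell+2\Xi_m\le\lambda_m$, so $\ell$ is admissible. The selected length is then at least $\ell$, and hence $\widehat\Gamma_\ell(\delta_t)\le\lambda_\ell$. By (17), $\Gamma(\delta_t)\le3\lambda_\ell$. This holds even if the selected window crosses a span boundary.

Let $t$ have $a\ge\ell_0$ predecessors in its span, and let $\ell(t)\ge\min(a,L)/2$ be the largest candidate not exceeding $a$. Splitting according to the first length that is not good gives
$$\mathbb E\,\Gamma(\delta_t)\le3\lambda_{\ell(t)}+\frac{C\ell_0}L+C\sum_{\ell_0<\ell\le\ell(t)}\frac\ell L\lambda_{\ell/2}\ \lesssim\ \bar\Psi\bigl[1+(L/a)^{7/8}\bigr],$$
because the sum is over dyadic lengths. The first $\ell_0$ positions of a span cost at most $\ell_0\le2\bar\Psi L$ in total. Since $\sum_{1\le a\le L}(L/a)^{7/8}\le8L$, a span of length $n'$ costs at most $C\bar\Psi(n'+L)$. Summing over at most $S$ spans gives $C\bar\Psi n$. ∎

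## Appendix C: Proof of the Lower Bound in Theorem 2

It suffices to obtain each term of $\Psi$, truncated at one, separately. Choose an integer $d_0\ge2$ with $\gamma(\phi_{d_0})\ge\gamma_0$. For integers $d\ge d_0$, put
$$\bar\phi_d=\phi_d+b_d,\qquad b_d=\gamma(\phi_d)/\gamma_0-1\ge0.$$
Then $1\le\int\bar\phi_d\le1/\gamma_0$. Since $\phi_1\equiv1$, every normalized positive combination of these functions is a density (1), and its moment is exactly $\gamma_0$.

### 1) The term $\alpha\eta$

Use one span, with $w=\gamma_0/3$, $g_1=w(\bar\phi_D+\eta)$ and $g_2=w\bar\phi_D$. A second model exchanges the two modes. Both satisfy Assumption 1, and by (2) they give the same law of the pivots.

The value of any feasible rule, averaged over the two models, is at most $w(2+\alpha b_D+\alpha\eta/2)$. An informed rule can report $j\in\{1,2\}$ when only $r_j$, of the first two pivots, exceeds $1-D^{-1/2}$. It can spend the remaining level on the heavier mode. Its value is $w(2+\alpha b_D+\alpha\eta)-o(1)$ as $D\to\infty$. Hence $R^\star\ge w\alpha\eta/2$.

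### 2) A common reduction

The other two terms use an Assouad-type argument [16]. Put $m=\lfloor k/2\rfloor$ and $D=\lceil d_0m/\alpha\rceil$. Take $S$ spans of length at most $\lceil L\rceil$, and $m$ disjoint groups of $M\ge2$ modes. In every span and group, choose one *special* mode independently and uniformly. That mode receives an extra component in $g_j$.

Fix $t$, a group, and all other choices. Let $Q_j$ be the law of one pivot vector when $j$ is special. Let $Q$ be the law with this group's extra component removed. We will verify three properties, for suitable $w$, $d$ and $\beta$:

(a) $L\chi^2(Q_j\|Q)\le\frac12\log M$.

(b) $\Gamma(\delta)\gtrsim w\sum_j(P_j^d(\delta)-P_j^d(\delta^\star))^2$, with the sum over all grouped modes.

(c) $P_j^d(\delta^\star)$ is larger at a special mode than at the rest of its group by at least $\beta$.

The rule $\delta_t$ is chosen using at most $L$ pivot vectors from its own span. By (a) and the Cauchy–Schwarz inequality, any guess $\widehat\jmath$ of the special mode based on $\delta_t$ succeeds with probability at most
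$$\frac1M\sum_j\sqrt{M^{1/2}\Pr\nolimits_Q(\widehat\jmath=j)}\le M^{-1/4}\le2^{-1/4}.$$
Take for $\widehat\jmath$ a maximizer of $P_j^d(\delta_t)$ in the group. When it is wrong, (c) shows that the group contributes at least $\beta^2/2$ to the sum in (b). Summing over groups and averaging over $t$ gives
$$R^\star\gtrsim mw\beta^2.\tag{18}$$
Below, $c_1>0$ is sufficiently small in terms of $\gamma_0$.

### 3) The term $\sqrt{\alpha\varepsilon}$

Take $M=\lfloor K/m\rfloor\ge\max\{2,K/k\}$ and
$$w=c_1\min\bigl\{1/m,\ \sqrt{\log M/(LD)}\bigr\}.$$
Special modes have $g_j=w\bar\phi_D$, and all others are inactive. Then $\sum_j\pi_j\le1/2$, so the density of $Q$ is at least $1/2$. Hence $\chi^2(Q_j\|Q)\le2w^2D$, which gives (a).

The optimal rule gives each special mode the tail $s$ with $(1-s)^m=1-\alpha$. Thus $s\le1/2$ and $Ds\asymp1$. Its threshold is $c=w\bar\phi_D(1-s)\gtrsim wD$. Also,
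$$P_j^D(\delta^\star)\ge(1-\alpha)\bigl(1-(1-s)^D\bigr)\gtrsim1$$
for special modes, while inactive modes are never reported. This gives (c) with $d=D$ and $\beta\gtrsim1$.

Theorem 1 gives the part of (b) over special modes. For the others, (6) and $\phi_D\le D$ give
$$\Gamma(\delta)\ge c\sum_{j\text{ inactive}}\Pr\nolimits_0(\delta=j)\gtrsim w\sum_{j\text{ inactive}}P_j^D(\delta)^2.$$
Since $m\log M\gtrsim k\log(eK/k)$, (18) yields $R^\star\gtrsim\min\{1,\sqrt{\alpha\varepsilon}\}$.

### 4) The term $(k/L)^{2/3}$

Put $\kappa=c_1\min\{1,(k/L)^{1/3}\}$. If $\alpha>\kappa$, then $\sqrt{\alpha\varepsilon}\ge\kappa^2$, and the previous bound suffices. Assume $\alpha\le\kappa$.

Take $M=2$, $w=\gamma_0/(6m)$ and $d=\lceil\kappa D\rceil$, so that $d_0\le d\le2\kappa D\le D$. In each pair, the ordinary mode has $g_j=w\bar\phi_d$, and the special mode has
$$g_j=w\bar\phi_d+w\kappa^2\bar\phi_D.$$
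All remaining modes are inactive. Again $\sum_j\pi_j\le1/2$, so the density of $Q$ is at least $1/2+w\phi_d(r_j)$. Since $\int\phi_D^2/\phi_d=D^2/(d(2D-d))\le1/\kappa$,
$$\chi^2(Q_j\|Q)\le w^2\kappa^4\int_0^1\frac{1+\phi_D^2}{1/2+w\phi_d}\le w^2\kappa^4\Bigl(2+\frac1{w\kappa}\Bigr)\le3w\kappa^3.$$
This gives (a), and Theorem 1 gives (b).

For (c), let $s\ge s'$ be the optimal tails of special and ordinary modes. By (5), $s\le1/2$ and $\alpha/(2m)\le s\le2\alpha/m$. Therefore $Ds\asymp1$, $\phi_D(1-s)\gtrsim D$ and $\phi_d(1-s)\gtrsim d$.

If $s'>0$, both scores equal $c$ at their tail endpoints. As $\phi_d$ is $d^2$-Lipschitz,
$$\kappa^2D\lesssim\kappa^2\phi_D(1-s)\le\phi_d(1-s')-\phi_d(1-s)\le d^2(s-s').$$
Thus $s-s'\gtrsim1/D$, which also holds if $s'=0$. The difference of powers in (c) is at least
$$(1-\alpha)\int_{1-s}^1\phi_d-\int_{1-s'}^1\phi_d\ \ge\ (s-s')\phi_d(1-s)-\alpha ds.$$
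The first term is $\gtrsim d/D$ and the second is $\lesssim\alpha d/D$, with constants independent of $c_1$. Since $\alpha\le c_1$, property (c) holds with $\beta\gtrsim\kappa$. Now (18) gives $R^\star\gtrsim\kappa^2$. ∎

## Appendix D: Proof of Proposition 1

We use exponential weights [18]. A *budget* is a nonnegative vector $\mathbf a$ with $\sum_ja_j\le\alpha$. An *expert* is a sequence of budgets that is constant on each of at most $S$ intervals. Each of its budgets has at most $k$ nonzero entries, all multiples of $1/(n|\mathcal V|)$. The logarithm of the number of experts is at most $\Lambda=2Sk\log(nK|\mathcal V|)$. We may assume $\lambda=(\Lambda/n)^{1/3}\le1$, since the claim is otherwise trivial.

Define
$$U_t(\mathbf a)=\sum_jG_{t,j}(a_j),\qquad y_t(\mathbf a)=\mathbb I\{r_{t,j}>1-a_j\text{ for some }j\}.$$
A union bound over the uniform pivots gives
$$U_t(\mathbf a)\le\mathbb E[y_t(\mathbf a)\mid\mathcal F_{t-1}]\le U_t(\mathbf a)+\alpha.\tag{19}$$
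At time $t$, weight each expert by $\exp(\lambda\sum_{u<t}y_u)$. Write $\langle\cdot\rangle$ for the weighted average, and put $\bar{\mathbf a}_t=\langle\mathbf a_t\rangle$. The detector reports the smallest $j$ with $r_{t,j}>1-\bar a_{t,j}$, if there is one. Its level is at most $\alpha$, and
$$V_t(\delta_t)\ge(1-\alpha)U_t(\bar{\mathbf a}_t)\ge U_t(\bar{\mathbf a}_t)-\alpha.$$

Rounding down the probabilities $\Pr_0(\delta'_t=j)$ gives an expert $(\mathbf a'_t)$. Since $g_{t,j}$ is nondecreasing and at most $\pi_{t,j}|\mathcal V|$, we have $V_t(\delta'_t)\le U_t(\mathbf a'_t)+1/n$.

Let $v_t$ be the weighted variance of $y_t$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\log\langle e^{\lambda y_t}\rangle\le\lambda\langle y_t\rangle+\lambda^2v_t$. Telescoping the total weight yields
$$\sum_t\bigl[y_t(\mathbf a'_t)-\langle y_t\rangle\bigr]\le\Lambda/\lambda+\lambda\sum_tv_t.\tag{20}$$
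Averaging the budgets gains
$$J_t=U_t(\bar{\mathbf a}_t)-\langle U_t\rangle=\Bigl\langle\sum_jB_{t,j}(a_{t,j},\bar a_{t,j})\Bigr\rangle.$$
Since $v_t\le\langle|y_t(\mathbf a_t)-y_t(\bar{\mathbf a}_t)|\rangle$, (11) and the Cauchy–Schwarz inequality give $\mathbb E[v_t\mid\mathcal F_{t-1}]\le4\alpha+2\sqrt{J_t}$. Taking expectations in (20) and using (19),
$$\sum_t\mathbb E\bigl[U_t(\mathbf a'_t)-U_t(\bar{\mathbf a}_t)\bigr]\le\frac\Lambda\lambda+\sum_t\mathbb E\bigl[5\alpha+2\lambda\sqrt{J_t}-J_t\bigr]\le\frac\Lambda\lambda+n(5\alpha+\lambda^2).$$
Divide by $n$ and add the two approximation errors $\alpha$ and $1/n$. ∎
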